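# Optimal conditioning of variable projection for Hankel low-rank approximation in weighted 2-norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variable projection for $m\times n$ Hankel low-rank approximation requires solving linear systems with a matrix $\Gamma(R)$, whose condition number can grow as $n^{2r}$, $r=m-1$. The question of how far this can be reduced by the choice of the weight matrix and of a fixed preconditioner is considered. For fixed $m$, the optimal worst-case condition number is shown to be asymptotic to $(n/2)^k/k!$, $k=\lfloor r/2\rfloor$, for real data, and to $n^r/r!$ for complex data. In particular, no choice of inner products improves Bombieri's inequality asymptotically. If the weight has condition number at most $e^L$, $1\le L\le n$, the optimal orders are $n^{2r}/L^{\lceil 3r/2\rceil}$ and $n^{2r}/L^{r}$, respectively. The results extend to mosaic Hankel matrices.

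## 1. Introduction

The *Hankel structure* maps a vector $p$ of length $m+n-1$ to the $m\times n$ matrix $\mathscr H_{m,n}(p)=[p_{i+j-1}]$. We assume $m,n\ge2$. Hankel low-rank approximation seeks the vector $\widehat p$ nearest to $p$, in the norm defined by a positive definite weight $W$, such that $R\mathscr H_{m,n}(\widehat p)=0$ for some row vector $R\neq0$. Write this constraint as $G(R)\widehat p=0$. *Variable projection* eliminates $\widehat p$ and leaves the cost function

$$
f(R)=p^*G^*(R)\,\Gamma^{-1}(R)\,G(R)p,\qquad \Gamma(R)=G(R)W^{-1}G^*(R).
$$

The matrix $\Gamma(R)$ is factorized at every iterate $R$, and the iterates are not known in advance. For a positive definite preconditioner $M$ that does not depend on $R$, we therefore define

$$
K(W,M):=\sup_{R\ne0}\ \kappa_2\big(M^{-1/2}\Gamma(R)M^{-1/2}\big).
$$

**Problem 1 (Optimal conditioning).** Given $L\in[1,\infty]$, find

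$$
K_*(L):=\inf\{K(W,M):\ \kappa_2(W)\le e^L\}.
$$

We consider three settings. Put $r=m-1$ and $s=n-1$, and define $k$ and $t$ by the table.

| Setting | $W$ and $M$ | $R$ | $k$ | $t$ |
|---|---|---|---|---|
| real | real | real | $\lfloor r/2\rfloor$ | $\lfloor s/2\rfloor$ |
| complex | complex | complex | $r$ | $s$ |
| diagonal | diagonal | real | $r$ | $s$ |

The diagonal setting describes element-wise weights. Diagonal scaling is natural there, since the accuracy of the Cholesky factorization is governed by the diagonally scaled condition number [4].

### 1.1. Conditioning of $\Gamma$ and products of polynomials

Usevich and Markovsky [1] developed variable projection for arbitrary weights. They analysed $\kappa_2(\Gamma)$ for block-wise constant weights and proposed conditioning as a subject for further study. For $W=I$, a root of $R$ of multiplicity $\alpha$ on the unit circle causes growth of order $n^{2\alpha}$ [2], which can reach $n^{2r}$. Zvonarev and Golyandina [3] improve stability by modifying the algorithm.

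Problem 1 is equivalent to a question on norms of products of polynomials. Bombieri's inequality [5] gives an upper bound, which corresponds to the binomial weights considered for another purpose in [6]. That inequality is sharp for its own norms [7], but this does not exclude better norms. The closest optimization over norms that we know is due to Pritsker and Ruscheweyh [8]: among uniform norms on compact plane sets, the disc has the smallest asymptotic product constant. We know of no earlier lower bound valid for all inner products.

### 1.2. Main results and outline

Section 2 gives the polynomial form of the problem and reduces mosaic Hankel matrices to the scalar case. In Section 3 we prove that $K_*(\infty)\sim\binom{t+k}{k}$ as $n\to\infty$. Thus Bombieri's bound is asymptotically optimal in the complex and diagonal settings. In the real setting its exponent drops from $r$ to $\lfloor r/2\rfloor$. Section 4 determines $K_*(L)$ for all $L$ and $n$, up to factors depending on $m$. The longer proofs are collected in Appendix A.

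### 1.3. Notation

We put $N=r+s$. The complex polynomials of degree at most $j$ form the space $\mathcal P_j$, and are identified with their rows of coefficients. We write $A=W^{-1}$, $\|F\|_A^2=FAF^*$ and $\|Q\|_M^2=QMQ^*$. Planar Lebesgue measure is $d\sigma$. Positive constants $c,C$ depend only on $m$, unless stated otherwise.

## 2. The matrix $\Gamma$ and polynomial multiplication

### 2.1. Basic properties

The rows of $G(R)$ are the shifts of $R$. Hence $QG(R)$ is the product $RQ$ of the polynomials $R\in\mathcal P_r$ and $Q\in\mathcal P_s$, and

$$
Q\,\Gamma(R)\,Q^*=\|RQ\|_A^2 .
$$

Define the norm $\phi(R)=\max_{Q\ne0}\|RQ\|_A/\|Q\|_M$ and let $K=K(W,M)$. For every $R$ allowed in the setting and every complex $Q\in\mathcal P_s$,

$$
K^{-1/2}\phi(R)\|Q\|_M\le\|RQ\|_A\le\phi(R)\|Q\|_M. \tag{$\phi$}
$$

In the diagonal setting, $(\phi)$ also holds for $R=x^r$ with complex $x\in\mathcal P_1$. Indeed, the substitutions $z\mapsto e^{\mathrm i\theta}z$ preserve both norms, and one of them turns $x$ into a multiple of a real polynomial.

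A *test polynomial* is a nonzero real element of $\mathcal P_r$ in the real setting, and a nonzero power $x^r$, $x\in\mathcal P_1$, in the other two. Our lower bounds use $(\phi)$ only for test polynomials.

### 2.2. From mosaic Hankel to scalar Hankel matrices

A mosaic Hankel matrix consists of Hankel blocks of sizes $m_i\times n_l$ with independent parameters. Problem 1 applies to it without change.

**Proposition 1.** *In each setting, $K_*(L)$ for the mosaic Hankel structure equals $K_*(L)$ for $\mathscr H_{m,n}$, where $m=\max m_i$ and $n=\max n_l$.*

*Proof.* Partition $R$ and $Q$ into polynomials $R^{(i)}$ and $Q^{(l)}$. Then $QG(R)$ lists all products $R^{(i)}Q^{(l)}$. Restriction to the largest block replaces $A$ and $M$ by principal submatrices. This increases neither $K$ nor $\kappa_2(A)$.

Conversely, take a pair of norms for $\mathscr H_{m,n}$ and use their restrictions on all blocks, with different blocks orthogonal. Summing the squares of $(\phi)$ shows that $Q\Gamma(R)Q^*$ lies between $1/K$ and $1$ times $\sum_i\phi(R^{(i)})^2\sum_l\|Q^{(l)}\|_M^2$. ∎

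**Note 1.** The restriction to one row in $R$ (rank reduction one) is necessary. If two rows of $R$ select adjacent rows of the largest Hankel block, then $G(R)$ has two equal rows, and $\Gamma(R)$ is singular for every weight.

## 3. Unrestricted weights

### 3.1. The main theorem

**Theorem 1.** *In each setting, $K_*(\infty)\le\binom{t+k}{k}$ for all $m$ and $n$. For fixed $m$,*

$$
K_*(\infty)=(1+o(1))\,\frac{t^k}{k!}\qquad(n\to\infty).
$$

For $F\in\mathcal P_j$ let $[F]^2=\sum_i|F_i|^2/\binom ji$. Bombieri's inequality [5] states that

$$
\binom{t+k}{k}^{-1}[g]^2[h]^2\le[gh]^2\le[g]^2[h]^2,\qquad g\in\mathcal P_k,\ h\in\mathcal P_t. \tag{B}
$$

*Proof of the upper bound.* In the complex and diagonal settings, apply (B) with $W=\operatorname{diag}\binom Ni$ and $M^{-1}=\operatorname{diag}\binom si$.

In the real setting we let real multiplication degenerate to complex multiplication in half the degrees. (Viewing complex multiplication as a real bilinear map is a classical device, see [9].) By restriction to subspaces, it is enough to treat $r=2k+1$ and $s=2t+1$.

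Identify a real $F\in\mathcal P_j$ with the trigonometric polynomial $\cos^j\theta\,F(\tan\theta)$, whose Fourier coefficients we denote by $\widehat F_l$. This identification respects products. For $0<\varepsilon<1$ there are unique $g\in\mathcal P_k$ and $h\in\mathcal P_t$ with

$$
R=2\operatorname{Re}\big(e^{\mathrm i\theta}g(\varepsilon e^{2\mathrm i\theta})\big),\qquad Q=2\operatorname{Re}\big(e^{\mathrm i\theta}h(\varepsilon e^{2\mathrm i\theta})\big).
$$

Put $JF=\sum_{l=0}^{k+t}\varepsilon^{-l}\widehat F_{2l+2}z^l$, and define real Euclidean norms by

$$
\|Q\|_M=[h],\qquad \|F\|_A^2=[JF]^2+\varepsilon^2\widehat F_0^{\,2}.
$$

We have $RQ=2\operatorname{Re}(e^{2\mathrm i\theta}gh)+2\operatorname{Re}(g\bar h)$, with $g,h$ evaluated at $\varepsilon e^{2\mathrm i\theta}$. At frequency $2l+2$, the second term has coefficient $O(\varepsilon^{l+1})[g][h]$. Therefore, for fixed degrees,

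$$
\|RQ\|_A=[gh]+O(\varepsilon)[g][h].
$$

Apply (B) and let $\varepsilon\to0$. ∎

### 3.2. An area inequality

The lower bound must allow for an arbitrary norm $\phi$. The following lemma makes this possible.

**Lemma 1.** *For a complex norm $\psi$ on $\mathcal P_1$ and $a\in\mathbb C$, put*

$$
\psi^*(a)=\max_{\psi(y)\le1}|y(a)|,\qquad \nu_\psi(a)=\big(\psi(z-a)\,\psi^*(a)\big)^{-2}.
$$

*Then $\int_{\mathbb C}\nu_\psi\,d\sigma\le\pi$.*

*Proof.* Let $B\subset\mathbb C^2=\mathbb R^4$ be the unit ball of $\psi$, and $B^\circ$ its polar. Integration along complex lines through the origin gives

$$
\operatorname{vol}B=\frac\pi2\int\psi(z-a)^{-4}d\sigma(a),\qquad \operatorname{vol}B^\circ=\frac\pi2\int\psi^*(a)^{-4}d\sigma(a).
$$

The Blaschke–Santaló inequality [10] for symmetric convex bodies in $\mathbb R^4$ states that $\operatorname{vol}B\cdot\operatorname{vol}B^\circ\le(\pi^2/2)^2$. The claim follows by the Cauchy–Schwarz inequality. ∎

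For two rows this already gives the exact answer.

**Proposition 2.** *If $m=2$, then $K_*(\infty)=n$ in the complex and diagonal settings.*

*Proof.* Let $E_A(a)$ and $E_M(a)$ be the squared norms of evaluation at $a$ on $\mathcal P_N$ and $\mathcal P_s$. The right side of $(\phi)$ gives $E_A\ge(\phi^*)^2E_M$. By the left side, the functional $F\mapsto F'(a)$ has squared norm at most $KE_M(a)/\phi(z-a)^2$ on the subspace $\{F(a)=0\}$. That squared norm equals $E_A\,\partial\bar\partial\log E_A$. Hence

$$
\partial\bar\partial\log E_A\le K\nu_\phi.
$$

Since $E_A$ grows as $|a|^{2n}$, the left side has integral $\pi n$. Lemma 1 gives $K\ge n$, which matches the upper bound. ∎

### 3.3. The lower bound

We test $(\phi)$ on polynomials concentrated near a point $w$, and compare a multiplier that vanishes at $w$ with one that is largest there. After averaging over $w$, the unknown matrix $A$ cancels. Lemma 1 allows us to adapt the scale of concentration to $\phi$ at all points simultaneously.

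Let $X=\mathbb{CP}^D$, with $D=2$ in the real setting and $D=1$ otherwise. Let $H_j$ be the space of complex forms of degree $j$ in $D+1$ variables. We regard $\omega_0=\partial\bar\partial\log|w|^2$ as a Hermitian form on the tangent spaces of $X$. On a curve, a form $g\,|da|^2$ has *area* $\int g\,d\sigma$. A line has $\omega_0$-area $\pi$, and a conic has $\omega_0$-area $2\pi$.

Call a smooth real function $v$ on $X$ a *potential* if $\omega=\omega_0+\partial\bar\partial v$ is positive definite. A potential defines

$$
|F|_v(w)=|F(w)|\,|w|^{-j}e^{-jv(w)/2}\quad(F\in H_j),\qquad dV=\pi^{-D}\det\omega\cdot(\text{Lebesgue measure}),
$$

and hence an $L^2$ inner product on $H_j$. Let $\Pi_j$ be its reproducing kernel. Put $e_w^j=j^{-D}\Pi_j(\cdot,w)\in H_j$, using a unit frame at $w$. This vector is defined up to a unimodular factor.

**Lemma 2 (Averaging).** *Fix a potential. For a sequence $j\to\infty$, let $\|\cdot\|$ be Hermitian seminorms on $H_j$ such that $\|e_w^j\|^2dV(w)$ are probability measures converging weakly to $\mu$. Let $\eta\ge0$ be continuous on $X$.*

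*(a) If $p_j\to p$ in a fixed space $H_i$, then*

$$
\int\eta\,\|p_je_w^{j-i}\|^2dV\to\int\eta\,|p|_v^2\,d\mu.
$$

*(b) Suppose that, on a neighbourhood of $\operatorname{supp}\eta$, the form $y\in H_1$ has no zeros and $x_w\in H_1$ depends continuously on $w$, with $x_w(w)=0$. Then*

$$
j^k\int\eta\,\|x_w^ke_w^{j-k}\|^2dV\to k!\int\eta\,|y|_v^{2k}\,|d(x_w/y)|_\omega^{2k}\,d\mu .
$$

*Here $d(x_w/y)$ is the differential at $w$ of the function $z\mapsto x_w(z)/y(z)$.*

See Appendix A.1 for the proof.

Let $U=H_1$ if $D=1$, and let $U$ be the space of real linear forms if $D=2$. Call $w\in X$ *regular* if $D=1$ or if $w$ is not a real point. Fix a norm $\psi$ on $U$. At a regular point there is a form $x_w\in U$ with $x_w(w)=0$ and $\psi(x_w)=1$. It is unique up to a unimodular scalar, and can locally be chosen continuous. Let $y$ maximize $|y(w)|$ subject to $\psi(y)\le1$, and define the Hermitian form

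$$
\nu=|d(x_w/y)|^2 .
$$

This form does not depend on the choices. On regular points it is continuous and bounded by a multiple of $\omega_0$. For $D=1$ it equals $\nu_\psi|da|^2$.

**Lemma 3 (Choice of the potential).** *If $D=1$, let $Z=X$. If $D=2$, let $Z\subset X$ be the zero set of a nonzero real quadratic form that is not definite. For all $\varepsilon,T>0$ there is a potential such that $\nu<(1+\varepsilon)\omega$ at the regular points of $Z$, and $\omega>T\omega_0$ at its other points.*

See Appendix A.2 for the proof.

*Proof of the lower bound in Theorem 1.* The case $k=0$ is trivial. Otherwise, suppose that along a sequence $n\to\infty$ there are pairs $(W,M)$ whose values $K_n=K(W,M)$ satisfy $k!K_n/t^k\to\Lambda<1$. We pass to subsequences freely.

*Step 1: normalization.* Consider $\mathcal P_1$ if $D=1$, and the real polynomials in $\mathcal P_2$ if $D=2$. Let $\psi_n$ be the norm on this space whose unit ball is the convex hull of $\{x:\phi(x^k)\le1\}$. By Auerbach's lemma there is a basis $q_0,\dots,q_D$ in which $\psi_n$ lies between the $\ell^\infty$ and $\ell^1$ norms. We use this basis to identify the space with $U$. We may then assume that $\psi_n$ converges to a norm $\psi$.

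Put $j=t+k$, and define a nonzero seminorm on $H_j$ by $\|F\|=\|F(q_0,\dots,q_D)\|_A$. Since $\psi_n(x)^k\le\phi(x^k)$, inequality $(\phi)$ gives

$$
\psi_n(x)^{2k}\,\|y^kF\|^2\le K_n\|x^kF\|^2 \tag{C}
$$

for all $F\in H_t$ and all $x,y\in U$ with $\phi(y^k)\le1$.

If $D=2$, the basis satisfies a real indefinite quadratic relation $\Delta_n(q_0,q_1,q_2)=0$, which comes from $1\cdot z^2=z\cdot z$. After scaling, $\Delta_n\to\Delta\ne0$, and $\Delta$ is not definite. Let $Z$ be its zero set.

*Step 2: a point of concentration.* Choose $\varepsilon$ with $\Lambda(1+\varepsilon)^k<1$. Choose a large $T$, depending only on $k$ and specified in Step 4. Take the potential of Lemma 3. Rescaling the seminorms preserves (C), so we may assume the hypothesis of Lemma 2.

The measure $\mu$ is supported on $Z$. For $D=2$ this follows from Lemma 2(a), because $\|\Delta_ne_w^{j-2}\|=0$.

Fix $w_0\in\operatorname{supp}\mu$. Let $y_n\in U$ maximize $|y_n(w_0)|$ subject to $\phi(y_n^k)\le1$. It is also a maximizer on the convex hull of this set. Hence $y_n\to y$, where $y$ maximizes $|y(w_0)|$ subject to $\psi(y)\le1$. Let $\eta\ge0$ be continuous, positive at $w_0$, and supported sufficiently near $w_0$. By Lemma 2(a),

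$$
\int\eta\,\|y_n^ke_w^t\|^2dV\to I:=\int\eta\,|y|_v^{2k}d\mu>0 .
$$

*Step 3: $w_0$ is regular.* Near $w_0$ we have $|d(x_w/y)|_\omega^2<1+\varepsilon$. Apply (C) to $x_w$, $y_n$ and $e_w^t$, multiply by $\eta$ and integrate. Lemma 2(b) yields $I\le\Lambda(1+\varepsilon)^kI$, a contradiction.

*Step 4: $D=2$ and $w_0$ is real.* Let $x',x''$ be an orthonormal basis of the real forms vanishing at $w_0$. Put

$$
x_\theta=x'\cos\theta+x''\sin\theta,\qquad x_{\theta,w}=x_\theta-\frac{x_\theta(w)}{y(w)}\,y .
$$

The imaginary part of $x_\theta(w)/y(w)$ changes sign under $\theta\mapsto\theta+\pi$. So for each $w$ near $w_0$ some $x_{\theta,w}$ is real, and its $\psi_n$-norm is at least an absolute constant $c$.

The function $\theta\mapsto\|x_{\theta,w}^ke_w^t\|^2$ is a nonnegative trigonometric polynomial of degree at most $2k$. By Fejér's inequality it is bounded by $2k+1$ times its mean. This bound equals the sum of its values at $\theta_l=2\pi l/(2k+1)$. Thus (C) implies

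$$
c^{2k}\|y_n^ke_w^t\|^2\le K_n\sum_{l=0}^{2k}\|x_{\theta_l,w}^ke_w^t\|^2 .
$$

Near $w_0$ we have $\omega>T\omega_0$, so $|d(x_{\theta,w}/y)|_\omega^2\le C/T$. The constant $C$ is absolute, by the normalization in Step 1. Lemma 2(b) gives $c^{2k}I\le(2k+1)(C/T)^kI$, which is false for large $T$. ∎

## 4. Weights with bounded condition number

The weights in Section 3.1 are themselves very ill-conditioned. The next theorem shows exactly how much of this is needed.

**Theorem 2.** *In each setting, for all $n\ge2$ and $L\in[1,\infty]$,*

$$
c\,\frac{n^{2r}}{\min(L,n)^{2r-k}}\le K_*(L)\le C\,\frac{n^{2r}}{\min(L,n)^{2r-k}} .
$$

*The same bounds hold if the constraint on the condition number is imposed on $M$ instead of $W$, or on both.*

The proof rests on two lemmas, proved in Appendices A.3 and A.4.

**Lemma 4.** *There are $\tau_0,b_0$, depending only on $r$, with the following property. Let $\tau\ge\tau_0$ and $b\ge b_0$ be integers with $(\tau+1)b\le s$. Let a complex norm on $\mathcal P_s$ satisfy $\|F\|_2\le\|F\|\le e^{\tau/2}\|F\|_2$. Then there are test polynomials $R,R'$ and nonzero $Q,Q'\in\mathcal P_{s-r}$ such that*

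$$
\frac{\|R'Q\|\,\|RQ'\|}{\|RQ\|\,\|R'Q'\|}\ge c\,b^{2r}\tau^k. \tag{CR}
$$

**Lemma 5.** *There are constants $c_1,C_1$ such that the following holds for $0<\tau\le c_1N$.*

1. *There are diagonal $W,M$, with condition numbers at most $e^\tau$, such that $K(W,M)\le CN^{2r}\tau^{-r}$, even for complex $R$. The weights are $w_i=e^{-\tau i^2/N^2}$, $0\le i\le N$.*
2. *If $\tau\ge1$, there are real $W,M$, with condition numbers at most $e^{C_1\tau}$, such that $K(W,M)\le CN^{2r}\tau^{\lfloor r/2\rfloor-2r}$ in the real setting.*

*Proof of Theorem 2.* By $(\phi)$, the ratio in (CR) is at most $K$ for the norm $\|\cdot\|_A$. It is also at most $K$ for $\|\cdot\|_M$. To see this, multiply

$$
\phi(R)\|R'Q\|_M\le\sqrt K\,\|RR'Q\|_A\le\sqrt K\,\phi(R')\|RQ\|_M
$$

by the same inequality with primed and unprimed polynomials exchanged.

The lower bound for $L=\infty$ follows from Theorem 1 and $K\ge1$. For finite $L$, take $\tau=\max(\tau_0,\lceil L\rceil)$ and $b=\lfloor s/(\tau+1)\rfloor$. If $b\ge b_0$, then $L<n$. Lemma 4 applies to a multiple of the constrained norm and gives $K\ge cn^{2r}L^{k-2r}$. If $b<b_0$, then $\min(L,n)\ge cn$, and the bound for $L=\infty$ suffices.

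For the upper bound, apply Lemma 5 with $\tau=c\min(L,n)$ and $c$ small. If $\tau<1$, then $\min(L,n)$ is bounded, and part 1 suffices in the real setting too. ∎

**Corollary 1.** *For every positive definite weight, $\sup_R\kappa_2(\Gamma(R))\ge cn^{2r}$.*

*Proof.* Impose the constraint on $M$, and take $M=I$ and $L=1$. ∎

**Note 2.** Neither the weight nor the preconditioner can lower the order $n^{2r}$ alone. If one of them has condition number polynomial in $n$, the gain is at most a power of $\log n$. The order $n^k$ is reached only if both have condition numbers exponential in $n$.

## 5. Conclusions

We determined the optimal worst-case conditioning of variable projection for Hankel and mosaic Hankel structures. For unrestricted weights the answer is asymptotically exact. For weights with a bounded condition number it is exact up to factors depending on $m$.

A change of weight changes the approximation problem, and in applications the weight is usually prescribed. The practical content therefore lies in the lower bounds: with moderate weights, a substantial improvement requires a preconditioner that depends on $R$, or a method that avoids $\Gamma$.

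We have not proved that $K_*(\infty)=\binom{t+k}{k}$ for finite $n$ and $m\ge3$. The regime in which $m$ grows with $n$ is also left open.

## Appendix A. Proofs

### A.1. Proof of Lemma 2

The argument is in the spirit of the Berezin–Toeplitz calculus [13]. In this proof, constants depend on the potential and on the given forms and functions, but not on $j$. We use two known properties of $\Pi_j$.

* For large $j$, $|\Pi_j(z,w)|_v\le Cj^De^{-c\sqrt j\,\operatorname{dist}(z,w)}$ [11].
* Take coordinates $\zeta$ and a holomorphic frame centred at $z_0$ in which the weight of degree one is $e^{-|\zeta|^2+O(|\zeta|^3)}$. Then $j^{-D}\Pi_j(u/\sqrt j,a/\sqrt j)\to e^{u\cdot\bar a}$. The convergence is uniform in $z_0$ and locally uniform in $u,a$ ([12, Theorem 3.1], [13, Chapter 4]).

Write $\|F\|^2=\langle\mathcal AF,F\rangle_{L^2}$ with $\mathcal A\succeq0$. The reproducing property gives $\int e_w^j(e_w^j)^*dV=j^{-2D}\mathrm{Id}$. Hence $\operatorname{tr}\mathcal A=j^{2D}$.

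In case (a), put $F_w=p_je_w^{j-i}$ and $g=\eta|p|_v^2$. In case (b), put $F_w=j^{k/2}x_w^ke_w^{j-k}$ and $g=k!\,\eta|y|_v^{2k}|d(x_w/y)|_\omega^{2k}$. Define

$$
S=\int\eta\,F_wF_w^*\,dV,\qquad S'=\int g\,e_w^j(e_w^j)^*dV .
$$

We seek the limit of $\operatorname{tr}\mathcal AS$, and we know that $\operatorname{tr}\mathcal AS'\to\int g\,d\mu$. So it suffices to show that $S-S'$ has operator norm $o(j^{-2D})$.

The first property gives $|F_w|_v(z)\le Ce^{-c\sqrt j\operatorname{dist}(z,w)}$, with a smaller $c$. In case (b) this uses $|x_w|_v(z)\le C\operatorname{dist}(z,w)$. Consequently, after decreasing $c$ again, the integral kernels of $j^DS$ and $j^DS'$ at $(z,z_0)$ are bounded by $Ce^{-c\sqrt j\operatorname{dist}(z,z_0)}$.

Substitute $z=u/\sqrt j$ and $w=a/\sqrt j$ in the chart at $z_0$. By the second property, $e_w^j(z)$, $e_w^{j-i}(z)$ and $e_w^{j-k}(z)$ all tend to $e^{u\cdot\bar a-|a|^2/2}$. Also $\sqrt j\,x_w(z)\to\ell(u-a)$, where $\ell$ is a linear function of norm $|y|_v\,|d(x_{z_0}/y)|_\omega$, evaluated at $z_0$. We have the Gaussian integrals

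$$
\pi^{-D}\!\int e^{u\cdot\bar a-|a|^2}da=1,\qquad 
\pi^{-D}\!\int\ell(a-u)^k\,\overline{\ell(a)}^{\,k}e^{u\cdot\bar a-|a|^2}da=k!\,|\ell|^{2k}.
$$

The second follows from the first by $k$ integrations by parts. Thus both kernels tend to $g(z_0)$, uniformly in $z_0$ and locally uniformly in $u$. Together with the exponential bound, this gives

$$
\sup_{z_0}\int|(S-S')(z,z_0)|_v\,dV(z)=o(j^{-2D}).
$$

The kernel is Hermitian, so Schur's test completes the proof. ∎

### A.2. Proof of Lemma 3

*Step 1: on each irreducible component $Y$ of $Z$, the area of $\nu$ is at most the area of $\omega_0$.* For $D=1$ this is Lemma 1. For $D=2$, the set $Z$ is a line, two lines meeting at a real point, or a smooth conic with real points. The real points of $Y$ form a closed set of area zero. There are three cases.

If $Y$ is a real line, then $x_w$ is its equation. Hence $\nu$ restricts to zero on $Y$.

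If $Y$ is a non-real line, restrict the forms in the unit ball of $\psi$ to $Y$ and take their complex absolutely convex hull. This is the unit ball of a norm $\psi'$ on the linear forms on $Y$. The maximum of $|y(w)|$ is unchanged, and $\psi'(x_w|_Y)\le1$. Hence the density of $\nu$ on $Y$ is at most $\nu_{\psi'}$, and Lemma 1 applies.

If $Y$ is a smooth conic, parametrize it so that $U$ becomes the space of real polynomials in $\mathcal P_2$. For $\operatorname{Im}a>0$ put

$$
q_a(z)=(z-a)(z-\bar a),\qquad g(a)=\operatorname{Im}a/\psi(q_a)^2.
$$

For $a,b$ in the upper half-plane, $|a-\bar b|^2\ge4\operatorname{Im}a\operatorname{Im}b$. Testing with $y=q_b/\psi(q_b)$ shows that the density of $\nu$ at $a$ satisfies

$$
\frac{4(\operatorname{Im}a)^2}{\psi(q_a)^2\max_{\psi(y)\le1}|y(a)|^2}\le\frac{g(a)}{\sup_bg(b)|a-b|^2}\le\nu_{\psi'}(a).
$$

Here the unit ball of $\psi'$ is the closed complex absolutely convex hull of the bounded set $\{\sqrt{g(b)}\,(z-b):\operatorname{Im}b>0\}$. By Lemma 1, the upper half-plane contributes at most $\pi$. By conjugation, so does the lower one.

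*Step 2: a potential on each component.* Increase $T$ so that $\nu<T\omega_0$. Consider the function on $Y$ equal to $(1+\varepsilon)^{-1}\nu/\omega_0$ at regular points and to $2T$ elsewhere. It is upper semicontinuous, and by Step 1 its $\omega_0$-mean is less than $1$. So it has a smooth strict majorant $\beta$ of mean $1$. Solving Poisson's equation on $Y\cong\mathbb{CP}^1$ gives $v_Y$ with

$$
\omega_0+\partial\bar\partial v_Y=\beta\omega_0\quad\text{on }Y.
$$

This finishes the case $D=1$.

*Step 3: extension to the plane.* We use a standard gluing construction, cf. [14]. Suppose first that $Z$ has two components. Normalize both functions $v_Y$ to vanish at their intersection, and take local coordinates $(a,b)$ whose axes are the two lines. Write $\omega_0=\partial\bar\partial\varphi$ with $\varphi(0,0)=0$. Extend the functions $v_Y$ near this point by

$$
(\varphi+v)(a,b)=(\varphi+v)(a,0)+(\varphi+v)(0,b).
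$$

At the intersection, $\omega_0+\partial\bar\partial v$ is diagonal and exceeds $2T\omega_0$ on both axes. So it exceeds $T\omega_0$. In all cases, a partition of unity now gives a smooth $v$ on $X$ that restricts to each $v_Y$.

Let $\Delta_0$ be a reduced equation of $Z$, and put $h=|\Delta_0(w)|^2/|w|^{2\deg\Delta_0}$. At points of $Z$, the form $\partial\bar\partial h$ is positive semidefinite. At smooth points its kernel is the tangent line of $Z$, on which the required strict inequalities already hold. Hence each point of $Z$ satisfies its inequality for $v'=v+\lambda h$, once $\lambda$ is large.

Both inequalities are open conditions, and $\omega>T\omega_0$ implies $\nu<\omega$ at regular points. By compactness, one $\lambda$ works for all of $Z$. In particular, $\omega_0+\partial\bar\partial v'>0$ on an open neighbourhood $O$ of $Z$.

Finally, $v''=\frac14\log h+\lambda'$ tends to $-\infty$ at $Z$ and satisfies $\omega_0+\partial\bar\partial v''\ge\omega_0/2$ off $Z$. For a large constant $\lambda'$ we have $v''>v'+2$ outside $O$. A regularized maximum of $v'$ and $v''$ is then a potential that equals $v'$ near $Z$. ∎

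### A.3. Proof of Lemma 4

As in Wiman–Valiron theory, we estimate derivatives at a point of maximum. Put

$$
P=\frac{1+z+\dots+z^{b-1}}{b},\qquad \xi=\frac{b(1-z)}{20}.
$$

On the unit circle, $|P|\le1$ and $|\xi P|\le1/10$. Moreover, $\|P\|_2=b^{-1/2}$. The coefficients of $P^{\tau+1}$ sum to $1$, so $\|P^{\tau+1}\|_2\ge((\tau+1)b)^{-1/2}$.

Choose $y=u_0+u_1\xi$, with $|u_0|^2+|u_1|^2=1$, that maximizes $\gamma=\|y^\tau P^{\tau+1}\|$. Comparison with $y=1$ gives

$$
((\tau+1)b)^{-1/2}\le\gamma\le e^{\tau/2}\,(|u_0|+1/10)^\tau\,b^{-1/2}.
$$

Therefore $|u_0|\ge e^{-1}-1/10>1/4$.

Put $x=\bar u_0\xi-\bar u_1$. By maximality,

$$
\|(y+\zeta x)^\tau P^{\tau+1}\|\le(1+|\zeta|^2)^{\tau/2}\gamma\qquad(\zeta\in\mathbb C).
$$

Let $Q=y^{\tau-r}P^{\tau+1}/\gamma\in\mathcal P_{s-r}$. Cauchy's estimate on $|\zeta|=\tau^{-1/2}$ yields

$$
\|y^rQ\|=1,\qquad \|x^iy^{r-i}Q\|\le\sqrt e\,\tau^{i/2}\binom\tau i^{-1}\le C\tau^{-i/2}\quad(0\le i\le r). \tag{E}
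$$

We have $1=\bar u_0y-u_1x$ and $\xi=\bar u_1y+u_0x$. Expand $\xi^i1^{r-i}$ in $x$ and $y$, and apply (E). This gives $\|\xi^iQ\|\le C$ for $i\le r$, and $\|Q\|\ge4^{-r}-C\tau^{-1/2}\ge c$ for large $\tau_0$. Since $z-1=-20\xi/b$, it follows that

$$
\|SQ\|\ge c|S(1)|-C\|S\|_2/b\qquad(S\in\mathcal P_r). \tag{S}
$$

In the real setting take $R=x^k\bar x^k\xi^{r-2k}$, where the bar conjugates coefficients. Otherwise take $R=x^r$. By (E) and $|x(-1)|\ge b/40-1$, for large $b_0$ we have

$$
\|RQ\|\le C\tau^{-k/2},\qquad\|R\|_2\le Cb^r,\qquad|R(-1)|\ge cb^r .
$$

Repeat the construction for the norm $F\mapsto\|F(-z)\|$, and substitute $-z$ for $z$ in the result. This produces $R',Q'$ with the same properties, with $1$ and $-1$ exchanged. For large $b_0$, (S) and its counterpart give $\|R'Q\|\ge cb^r$ and $\|RQ'\|\ge cb^r$. This proves (CR). ∎

### A.4. Proof of Lemma 5

Put $\alpha=\tau/N^2$ and $\delta=\tau/N$, and write $z=e^{\rho+\mathrm i\theta}$. We define both $A$ and $M$ by

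$$
\|F\|^2=\int_{\mathbb R}\int_0^{2\pi}|F(z)|^2e^{-\rho^2/\alpha-\chi(\theta)}\,d\theta\,d\rho .
$$

For part 1 take $\chi=0$. The monomials are then orthogonal, with $\|z^i\|^2=2\pi\sqrt{\pi\alpha}\,e^{\alpha i^2}$. This gives the stated weights and condition numbers.

For part 2 we use the $L^2$ Remez inequality [15, Appendix A4]. If $F\in\mathcal P_N$ and $E\subset[0,2\pi]$ has measure at most $1/2$, then

$$
\int_0^{2\pi}|F(e^{\mathrm i\theta})|^2d\theta\le\big(1+e^{CN|E|}\big)\int_{[0,2\pi]\setminus E}|F(e^{\mathrm i\theta})|^2d\theta,
$$

with an absolute constant $C$. For $E=\{\operatorname{dist}(\theta,\pi\mathbb Z)<2\delta\}$ and $\tau\ge1$, the factor is at most $e^{C_2\tau}$, with $C_2$ absolute. Let $C_0=C_2+3$.

Choose a smooth, even, periodic $\chi$ with $0\le\chi\le C_0\tau$ that vanishes off $E$ and equals $C_0\tau$ where $\operatorname{dist}(\theta,\pi\mathbb Z)\le\delta$. We can arrange that $|\chi''|\le C\tau/\delta^2=C/\alpha$. The matrices $A,M$ are real because $\chi$ is even. Their condition numbers are at most $e^{(1+C_0)\tau}$.

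Fix $Q\in\mathcal P_s$ with $\|Q\|=1$. Then $g=|Q|^2e^{-\rho^2/\alpha-\chi}$ is a probability density in $(\rho,\theta)$, and $\|RQ\|^2=\int|R|^2g$. This density has three properties.

(i) *It is concentrated on $|\rho|\le1$.* Compare integrals over circles with $\|Q\|_2^2$. For small $c_1$ we obtain

$$
\int_{|\rho|>1}e^{2r|\rho|}g\le\frac{e^{C_0\tau}}{\sqrt{\pi\alpha}}\int_{|\rho|>1}e^{2N|\rho|-\rho^2/\alpha}d\rho\le2\sqrt{\alpha/\pi}\;e^{C_0\tau-1/(2\alpha)}\le\frac18 .
$$

In particular, $\|RQ\|\le C\|R\|_2$.

(ii) *It satisfies $g\le C/\alpha$.* On a disc of radius $\sqrt\alpha$ in the variable $\rho+\mathrm i\theta$, the exponent differs from an affine function by $O(1)$. So $g$ is comparable there to the squared modulus of a holomorphic function, and the sub-mean inequality applies.

(iii) *In part 2, the set $\operatorname{dist}(\theta,\pi\mathbb Z)\le\delta$ has probability at most $e^{-3}$.* This follows by applying the Remez inequality on each circle.

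Let $\lambda_i$ be the roots of $R$. By (i)–(iii), there is a set of probability at least $1/2$ on which $|\rho|\le1$ and all $|z-\lambda_i|\ge c\sqrt\alpha$. In part 2 we may also require $|\operatorname{Im}z|\ge c\delta$ on this set. For $|z|\le e$, factorization of $R$ gives

$$
|R(z)|\ge c\|R\|_2\prod_i\min(1,|z-\lambda_i|).
$$

In part 1 it follows that $\|RQ\|^2\ge c\alpha^r\|R\|_2^2$. Hence $K\le C\alpha^{-r}=CN^{2r}\tau^{-r}$.

In part 2, $R$ is real. So at most $k=\lfloor r/2\rfloor$ of its roots lie in the same open half-plane as $z$, and the others are at distance at least $c\delta$ from $z$. Since $\sqrt\alpha\le\delta\le1$, we obtain

$$
K\le C\alpha^{-k}\delta^{-2(r-k)}=CN^{2r}\tau^{k-2r}.\qquad∎
$$
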